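# NEARLY OPTIMAL TRUSSES WITH THE WRONG TOPOLOGY: LOWER BOUNDS FOR TWO LOAD CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct plane minimum compliance problems with two load cases and $n$ loaded or fixed points, in which a truss is optimal to within a factor $1+2^{-2^{cn}}$ and yet shares almost no material with any optimal truss. The points have integer coordinates, the loads have $O(n)$ digits, and the fixed points are scattered through the design domain. All pairs of nodes may be joined, and the conclusion survives the addition of any finite set of free nodes. For one load on a given integer ground structure, the corresponding gap is at worst singly exponential in the input size. The construction also shows that approximating an optimal two-load design is PosSLP-hard. A second example shows that the displacement formulation of Ben-Tal and Bendsøe can be flat to order $2^{cn}$. Their descent method, run with bounded stepsizes, then has a worst-case displacement error of order at least $\ell^{-2^{-cn}}$ after $\ell$ steps.

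**Key words.** truss topology design, multiple loads, error bounds, Lipschitz extension, computational complexity

**AMS subject classifications.** 74P05, 90C25, 90C31, 68Q17

## 1. Introduction

The ground structure method selects the topology of a truss by distributing a given volume over many potential bars. Ben-Tal and Bendsøe [4] showed that the stiffest distribution can be found from a convex problem in the displacements alone, and they proved convergence of a descent method for that problem. They also made two remarks without proof. One is that the reduction to linear programming, available for a single load [1], has no counterpart for several loads. The other, based on their experiments, is that the compliance reacts only weakly to changes in the design. This paper gives lower bounds for all three matters.

Consider a plane truss in which some nodes are fixed in both directions. Let $t_j$ be the volume of bar $j$, and let Young's modulus and the total volume be $1$. There are two load cases of equal weight. We collect the two loads in a vector $f$ and the two displacement fields in a vector $x$. Let $e_j(x)\in\mathbb R^2$ be the pair of strains of bar $j$, and write its *energy* as $x\cdot A_jx=|e_j(x)|^2$. The design problem is

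$$
(P1)\qquad \min_{x,t}\Big\{f\cdot x:\ \sum_j t_jA_jx=f,\ \ \sum_jt_j=1,\ \ t\ge0\Big\}.
$$

A *design* is a vector $t\ge 0$ with sum $1$. Its compliance is denoted by $\mathcal C(t)$, and the least compliance by $\mathcal C^*$. The equivalent problem of [4] is

$$
(P2)\qquad \min_x\Big\{F(x):=\max_j\ \tfrac12\,x\cdot A_jx-f\cdot x\Big\}.
$$

By a *two-load problem* we mean a finite set $P\subset\mathbb Z^2$, a subset of fixed points, and two loads on the remaining points. A *complete ground structure* for it consists of any finite set of nodes containing $P$, with every pair of nodes joined. The additional nodes are free and unloaded. Fully connected regular grids of any fineness are included, so our examples cannot rely on forbidding bars or joints.

The optimal compliance can be approximated in polynomial time by interior point methods [5]. Approximating a solution can be much harder than approximating a value or a residual, as Etessami and Yannakakis [7] showed for Nash equilibria. The usual benchmark is PosSLP [2], the problem of deciding whether an integer given by additions, subtractions and multiplications is positive. It is not known to lie in NP. Tarasov and Vyalyi [12] reduced it to exact semidefinite feasibility, and Bodirsky, Loho, and Skomra [6] did the same for stochastic games. Error bounds with exponents $2^{-d}$ are known for general convex quadratic inequalities [14]. In these works the constraints can be chosen freely. In a complete ground structure they are dictated by the geometry, and there is one for every pair of nodes. We know of no earlier lower bounds of these kinds in that setting.

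Several ideas are borrowed. Repeated squaring is standard in the works just cited. Arithmetic by curved constraints at a very small scale appears in [11]. Our extension argument rests on Kirszbraun's theorem [9] and its usual proof; extensions that contract strictly away from a stretch locus are studied in [8]. The chain in §7 resembles the higher-order mechanisms of Tarnai [13].

## 2. Summary of results

In §3 we record what happens for one load. On a ground structure with $n$ nodes and integer data of $\tau$ digits, a design whose relative excess compliance is $\gamma$ lies within $\sqrt\gamma+2^{O(n\tau)}\gamma$ of an optimal design. Polynomially many correct digits of the compliance therefore locate the material.

The main result, Theorem 3 in §6, is that with two loads exponentially many digits may not suffice. We give two-load problems on $n$ points, with a set $H$ of segments and a design $t^\flat$, such that on every complete ground structure

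$$
\mathcal C(t^\flat)\le\big(1+2^{-2^{cn}}\big)\,\mathcal C^* .
$$

The design $t^\flat$ has all but $2^{-n}$ of its volume on $H$. Every optimal design has at most $2^{-n}$ of its volume there.

Theorem 4 shows that computing a design within $\ell_1$-distance $0.9$ of an optimal one is PosSLP-hard. Hence no polynomial-time reduction to linear programming recovers optimal two-load designs, unless PosSLP is in P.

The proofs have two ingredients. In §4 we identify trusses that no additional node or bar can improve. This uses the fact that, for two loads, every 1-Lipschitz map of the plane gives a displacement with strains of norm at most $1$. In §5 we build trusses of this kind whose displacements carry out arithmetic.

Finally, §7 treats $(P2)$ and Algorithm B of [4]. With $3(L+1)$ points, $F$ can be flat to order $2^{L+1}$. For bounded stepsizes and the worst initial design, the displacement error after $\ell$ steps is at least a constant times $\ell^{-1/(2^L-2)}$.

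## 3. Multipliers, and the case of one load

It is convenient to rescale $(P2)$ as

$$
(D)\qquad V=\max\{f\cdot x:\ |e_j(x)|\le1\text{ for all }j\}.
$$

Throughout, $f\neq0$ and the feasible set is bounded. A bar is *tight* at $x$ if $|e_j(x)|=1$. A *multiplier* at a maximizer $x$ is a vector $y\ge0$, supported on the tight bars, with $\sum y_jA_jx=f$. Multipliers exist because $x=0$ is strictly feasible, and they satisfy $\sum y_j=V$. The following is a form of the duality in [4].

**LEMMA 1.** *We have $\mathcal C^*=V^2$. For any one maximizer $x$ of $(D)$, the optimal designs are exactly the vectors $y/V$, where $y$ is a multiplier at $x$.*

*Proof.* We have $\mathcal C(t)=\sup_w\{2f\cdot w-\sum t_j|e_j(w)|^2\}$. The choice $w=Vx$ gives $\mathcal C(t)\ge V^2$. Equality holds exactly when $t$ is supported on tight bars and $Vx$ attains the supremum, that is, when $Vt$ is a multiplier. □

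The next statement is a routine consequence of linear programming. It is included for comparison.

**THEOREM 1.** *Consider one load on a plane ground structure with $n$ nodes. Suppose that the coordinates and the load are integers with at most $\tau$ binary digits. If $\mathcal C(t)\le(1+\gamma)\mathcal C^*$, then some optimal design $t^*$ satisfies*
$$\|t-t^*\|_1\le\sqrt\gamma+2^{O(n\tau)}\gamma .$$

*Proof.* The strains are now scalars. Let $x$ be an equilibrium displacement for $t$, and put $z_j=t_je_j(x)$. Equilibrium is a linear system $Mz=f$. By duality the least $\ell_1$-norm of a solution is $V$, and a minimizer $z^*$ gives the optimal design $|z^*|/V$. Moreover,
$$
\sum_{t_j>0}\frac{(|z_j|-\|z\|_1t_j)^2}{t_j}=\mathcal C(t)-\|z\|_1^2\le\gamma V^2 .
$$
Thus $\|z\|_1\le(1+\gamma)V$. By the Cauchy–Schwarz inequality, $t$ is within $\sqrt\gamma$ of $|z|/\|z\|_1$.

Write $z$ as a convex combination of basic solutions plus an element of $\ker M$, all in the same orthant as $z$. In the variables $z_j/(\text{length of bar }j)^2$ the system has integer coefficients. By Cramer's rule, every nonoptimal basic solution has norm at least $(1+2^{-O(n\tau)})V$. These solutions therefore have total weight at most $2^{O(n\tau)}\gamma$. Replacing them by an optimal one and dropping the kernel element changes $z$ by at most $2^{O(n\tau)}\gamma V$. □

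## 4. Trusses that additional nodes cannot improve

Identify the plane with $\mathbb C$. If $u^1,u^2$ are the two displacements of a node $p$, we represent them by the real-linear map
$$
x_p:\ z\mapsto u^1\cdot z+i\,u^2\cdot z=b_pz+a_p\bar z .
$$
For a bar $[p,q]$ with unit direction $\nu$, the strain pair is the complex number $e=(x_p-x_q)(p-q)/|p-q|^2$. Hence

$$
|e|=\frac{|(b_p-b_q)+(a_p-a_q)\zeta|}{|p-q|},\qquad \zeta=\bar\nu^{\,2}. \tag{4.1}
$$

A *skeleton* is a finite set $P\subset\mathbb Z[i]$ with values $\beta_p\in\mathbb Z[i]$ that satisfy the following conditions.

- (S1) $|\beta_p|\le50$, and $\beta_p=0$ at the fixed points.
- (S2) $|\beta_p-\beta_q|\le|p-q|$ for all $p\ne q$. The segments $[p,q]$ with equality are called *members*.
- (S3) Every point is an end of a member, and no three points are pairwise joined by members.

The *base displacement* $\hat x$ is given by $b_p=\beta_p$ and $a_p=0$. By (4.1), its tight bars are the members.

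Members have length at most $100$. Up to translation, a skeleton therefore has only finitely many possible forms within any given radius. This is why the constants below are absolute.

Let $R_j(d)$ be the closed rhombus that has member $j$ as one diagonal and whose other diagonal has length $d$. The *ramp* on this rhombus is the affine function $\beta$ that interpolates the values at the ends of the member and is constant in the perpendicular direction.

We use Kirszbraun's theorem: a 1-Lipschitz map from a subset of one Euclidean space to another Euclidean space has a 1-Lipschitz extension to the whole space.

**LEMMA 2.** *There are absolute constants $d,\sigma>0$ with the following property. In every skeleton the rhombi $R_j=R_j(d)$ meet only at common ends of members. Their ramps extend to a Lipschitz map $\beta:\mathbb C\to\mathbb C$ that is locally $(1-\sigma)$-Lipschitz outside $K=\bigcup R_j$.*

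*Proof.* For a point $X=(p,z)$ of the graph of a map, put $Q(X)=|p|^2-|z|^2$. Suppose that $Q$ vanishes on all differences within $\{X_k\}$ and on all differences within $\{Y_l\}$. Expanding the quadratic form gives, for convex weights,

$$
Q\Big(\sum_k s_kX_k-\sum_l s'_lY_l\Big)=\sum_{k,l}s_ks'_l\,Q(X_k-Y_l). \tag{4.2}
$$

On differences of the points $(p,\beta_p)$, the form $Q$ takes nonnegative integer values. By (S3) and (4.2), distinct members meet only at common ends. Also,

$$
Q\ge\tfrac14 \tag{4.3}
$$

between the midpoint of a member and either the midpoint of another member or a point of $P$ outside the first member. For small $d$, the wider rhombi $R'_j=R_j(2d)$ also meet only at common ends.

*Step 1: contraction next to $K$.* Let $\pi_j$ be the nearest point projection onto $R_j$. The map $p\mapsto(\pi_jp,\ p-\pi_jp)$ is 1-Lipschitz. It is an affine isometry on each of the convex cells on which $\pi_j$ projects to a single face. These cells cut $R'_j$ into polygons. Each vertex of these polygons is either an end of the member or an *inner* vertex within $O(d)$ of its midpoint.

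Let $h_j$ be the signed distance from the line of the member. On $R'_j$ define
$$
G(p)=\big(\beta(\pi_jp),\ h_j(\pi_jp),\ p-\pi_jp\big),
$$
where the last three real coordinates lie in a copy of $\mathbb R^3$ reserved for $j$. Since $(\beta,h_j)$ is an isometry on $R_j$, the map $G$ is 1-Lipschitz on $R'_j$ and isometric on each polygon. At $p\in P$ it equals $(\beta_p,0)$.

Fix $d$ so small that, by (4.3), $Q>0$ on the graph of $G$ between each inner vertex of $R'_j$ and each vertex outside $R'_j$. All other pairs of vertices have $Q\ge0$. By (4.2), $G$ is 1-Lipschitz on $K'=\bigcup R'_j$. By (4.2) and (S3), it preserves the distance between two points only if they lie in a common rhombus.

Extend the first coordinate of $G$ by Kirszbraun's theorem. This gives a 1-Lipschitz extension of the ramps. On $R'_j\setminus R_j$ it equals $\beta\circ\pi_j$. The norm of its derivative there is at most the cosine of the angle between the member and a side of $R_j$, which is bounded away from $1$.

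*Step 2: contraction away from $K$.* For $p\notin K$, choose $z$ to minimize
$$\lambda=\max_{q\in K}\frac{|z-\beta(q)|}{|p-q|}.$$
We claim that $\lambda<1$. By minimality, $z=\sum s_k\beta(q_k)$ for some positive convex weights and some points $q_k$ attaining the maximum. With $\bar q=\sum s_kq_k$, we get
$$
\sum_{k,l}s_ks_l|\beta(q_k)-\beta(q_l)|^2=\lambda^2\Big(\sum_{k,l}s_ks_l|q_k-q_l|^2+2|p-\bar q|^2\Big).
$$
If $\lambda\ge1$, then $p=\bar q$ and $\beta$ preserves all distances among the $q_k$. By Step 1 and (S3), these points lie in one rhombus. That rhombus would contain $p$, a contradiction.

Choose $\rho$ so small that the discs of radius $2\rho$ about the points of $P$ are disjoint and meet $K'$ only in sectors at their centers. Let $E$ be the set outside $K'$ and outside the discs of radius $\rho$. Its distance from $K$ is at least an absolute constant.

All values have modulus at most $50$, so rhombi farther than $300$ from $p$ impose no restriction. By the claim, compactness, and the finiteness of local forms, there is an absolute $\rho_1\in(0,1)$ with the following property. For each $p\in E$, the ramps together with a suitable constant on the disc $B(p,\rho_1)$ form a 1-Lipschitz map.

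Discs more than $200$ apart can be treated simultaneously, and a bounded number of such families covers $E$. Take a Kirszbraun extension for each family, and average these with the extension from Step 1. The average $\tilde\beta$ is 1-Lipschitz and extends the ramps. Its derivative has norm at most $1-\sigma_1$ almost everywhere on $E\cup(K'\setminus K)$, where $\sigma_1>0$ is absolute.

*Step 3: contraction near $P$.* For $q\in P$, let $\chi_q$ be a product of a radial and an angular cutoff about $q$. Choose it equal to $1$ on $B(q,\rho)\setminus K'$, equal to $0$ on $K$ and outside $B(q,2\rho)$, and with $|\nabla\chi_q(p)|\le C/|p-q|$. Put
$$
\beta=\tilde\beta-\sigma\sum_{q\in P}\chi_q\,(\tilde\beta-\beta_q).
$$
On $B(q,\rho)\setminus K'$ the derivative has norm at most $1-\sigma$. Elsewhere outside $K$ its norm is at most $1-\sigma_1+C\sigma$. A sufficiently small $\sigma$ completes the proof. □

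The *member problem* is $(D)$ on the nodes $P$, with the members as the only bars.

**THEOREM 2.** *There is an absolute $c_0>0$ with the following property. Let $x$ be feasible for the member problem of a skeleton, with $\max_p|x_p-\hat x_p|\le c_0$.*

(a) *The displacement $x$ extends to the plane so that $|e|\le1$ for every segment.*

(b) *Suppose also that $x$ is a maximizer of the member problem. Then every complete ground structure has the same optimal compliance as the member problem. Each of its optimal designs uses only bars contained in members, and the total volumes on the members form an optimal design of the member problem.*

*Proof.* Let $[p,q]$ be member $j$, with unit direction $\nu$ from $p$ to $q$. Put $\Delta=(x_q-x_p)/|q-p|$, so that $\Delta\nu=e_j(x)$. Define a real-linear map $\Delta'$ by
$$\Delta'\nu=i\,e_j(x)-\Delta(i\nu),\qquad \Delta'(i\nu)=0 .$$
To the point $p+s\nu+s'i\nu$ of $R_j$ assign the displacement $x_p+s\Delta+s'\Delta'$. The strain of this affine field in a direction at angle $\theta$ to the member is
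$$e_j(x)\cos\theta\,(\cos\theta+i\sin\theta),$$
which has modulus at most $|\cos\theta|$. For $x=\hat x$ we have $\Delta'=0$, and the field is multiplication by the ramp.

On $K$, the difference between this field and multiplication by $\beta$ is $O(c_0)$-Lipschitz. Indeed, the difference and its derivative are $O(c_0)$ on each rhombus, and two rhombi are separated by a distance or an angle that is bounded below. Extend the difference to the plane with the same Lipschitz constant, and add it to multiplication by the map $\beta$ of Lemma 2. For small $c_0$, all directional strains outside $K$ then have modulus at most $1-\sigma/2$. The strain of a segment is the average of the directional strain along it. This proves (a).

A tight segment must lie in $K$, be parallel to the member in each rhombus it traverses, and have constant strain. It cannot run along two collinear members. If their strains at $\hat x$ were equal, their outer ends would form a third member, contrary to (S3); so their strains differ at $x$ as well, for small $c_0$. Hence a tight segment lies either in one member or in a chord of one rhombus parallel to its member.

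The member problem is a relaxation of $(D)$ on a complete ground structure. In (b), the extended $x$ is therefore a maximizer of $(D)$. Let $y$ be a multiplier at it.

Consider a parallel chord other than the member itself. Multiply $\sum y_jA_jx=f$ by the displacement that equals $x$ on this chord and $0$ elsewhere. The chord carries no load, and no tight bar leaves it. So the multipliers on the chord sum to zero.

Now multiply the same equation by an arbitrary displacement of $P$, interpolated linearly along the members. This shows that the totals of $y$ over the members form a multiplier for the member problem. Lemma 1 gives (b). □

## 5. Arithmetic with tight bars

We use skeletons built from *joints* in $\mathbb Z[i]$, each colored red or blue. Some pairs of joints are *linked*, subject to two rules.

- (C1) A link joins a red and a blue joint, has length $80$, and is parallel to $1$, $i$, $3+4i$ or $3-4i$.
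- (C2) Joints that are not linked are more than $81$ apart.

Red joints get the value $\beta_+=40+5i$ and blue joints the value $\beta_-=-40+5i$. Both have modulus $r=\sqrt{1625}<40.5$. Each joint $p$ is given two fixed points $p+35\pm20i$. Joints called *rotors* are given a third fixed point $p+37+16i$.

These three offsets have length $r$, and their components along any link direction are at most $37<40$ in absolute value. So a fixed point is farther than $r$ from every joint linked to its own joint. By (C2), it is also farther than $r$ from all the remaining joints. We thus have a skeleton. Its members are the links and the *support members* from the joints to their own fixed points.

In this section all displacements are close to $\hat x$, and all support members are tight.

**Rotors.** At a rotor, (4.1) gives $|b+a\zeta|=r$ for three distinct unit numbers $\zeta$. Three points of a circle are not collinear, so $\bar ba=0$. Thus
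$$a=0,\qquad b=\beta_\pm e^{i\phi}.$$
We call $\phi$ the *phase* of the rotor. The same argument for the linearized equations shows that their gradients are independent.

A link between a red rotor of phase $\phi$ and a blue rotor of phase $\phi'$ has

$$
6400\,|e|^2=3250+3150\cos(\phi-\phi')-800\sin(\phi-\phi'). \tag{5.1}
$$

It is tight when $\phi=\phi'$, slack when $\phi>\phi'$, and violates $|e|\le1$ when $\phi<\phi'$.

**Joints with two fixed points.** Put $\zeta_0=(33+56i)/65$. The support conditions are $|b+a\zeta_0|=|b+a\bar\zeta_0|=r$. Their gradients are independent, and their solutions are
$$
a=\psi b,\qquad b=\frac{\beta_\pm e^{i\phi}}{|1+\psi\zeta_0|},\qquad \phi,\psi\in\mathbb R .
$$
Let such a joint be red and linked to a rotor of phase $\chi$, with $\zeta$ as in (4.1). Write
$$
\frac{1+\psi\zeta}{|1+\psi\zeta_0|}=e^{\xi+i\theta},\qquad \Gamma=\phi+\theta-\chi .
$$
The link is tight when
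$$1625e^{\xi}-4775e^{-\xi}+3150\cos\Gamma-800\sin\Gamma=0.$$
Solving for $\Gamma$ gives $\Gamma=8\xi-\frac{4095}{32}\xi^2+O(\xi^3)$. So tightness is the regular equation

$$
\chi=\phi+h_\zeta(\psi),\qquad h_\zeta=\theta-8\xi+\tfrac{4095}{32}\xi^2+O(\xi^3). \tag{5.2}
$$

Here, up to terms of order $\psi^3$,
$$
\theta=\psi\operatorname{Im}\zeta-\tfrac12\psi^2\operatorname{Im}\zeta^2,\qquad
\xi=\psi\operatorname{Re}(\zeta-\zeta_0)-\tfrac12\psi^2\operatorname{Re}(\zeta^2-\zeta_0^2).
$$
Since $\beta_-=-\bar\beta_+$, a blue joint satisfies (5.2) with $-h_{\bar\zeta}$ in place of $h_\zeta$.

**Crossings.** A *crossing* is a joint with two fixed points that is linked to rotors in the directions $\pm1$ and $\pm i$. Opposite links have the same $\zeta$. By (5.2), opposite rotors have equal phases when the links are tight. Since $h_1'(0)-h_{-1}'(0)=-16\neq0$, the horizontal and vertical phases are independent, and they determine $\phi$ and $\psi$.

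**Gates.** A *gate* is a joint with two fixed points that is linked to three rotors, its *ports*, in the directions $-1$ and $(3\pm4i)/5$. These correspond to $\zeta=1$ and $\zeta_\pm=(-7\pm24i)/25$. Substituting in (5.2),

$$
k_\pm(\psi):=h_{\zeta_\pm}(\psi)-h_1(\psi)=\frac{256\pm24}{25}\,\psi+\frac{\pm168-4608+30240}{625}\,\psi^2+O(\psi^3). \tag{5.3}
$$

The three summands in the quadratic coefficient come from the three terms of $h_\zeta$. It follows that
$$
k_-\big(k_+^{-1}(s)\big)=\lambda s+\mu s^2+O(s^3),\qquad \lambda=\tfrac{29}{35},
$$
and $\mu>0$ because $25464>\frac{29}{35}\cdot25800$.

With suitable names $X,Y,Z$ for the port phases, a gate with tight links therefore imposes an analytic relation

$$
Z=g_\pm(X,Y)=Y+\lambda(X-Y)\pm\mu(X-Y)^2+O\big((X-Y)^3\big). \tag{5.4}
$$

The sign is $+$ for a red gate. It is $-$ for a blue gate, whose two oblique ports are named in the opposite order. The relation is invariant under a common shift of the phases. Any two port phases determine the third and the displacement of the gate, with nonsingular Jacobian.

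**Circuits.** A *wire* is a tree of linked rotors, which may pass straight through crossings. A *circuit* has two initial wires, the *reference* and the *seed*. Each further wire starts at one port of its own gate, whose other two ports lie on earlier wires. A *state* is a displacement near $\hat x$ at which all members of the circuit are tight.

Every such wiring diagram can be drawn so that (C1) and (C2) hold. Color the lattice $80\,\mathbb Z[i]$ as a checkerboard, and run the wires along well separated lattice lines. A gate can be put at a lattice point of either color. Its two oblique arms continue straight for ten links. They end at lattice points of the gate's color, at offsets $80(6\pm8i)$, and then continue to the right.

If each connection has its own tracks, the drawing has polynomial size and is found in polynomial time. A chain of $L$ copies of a fixed circuit needs only $O(L)$ joints. Folded back and forth, it fits in a square of side $O(\sqrt L)$.

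**LEMMA 3.** *The vectors $v_j=A_j\hat x$, where $j$ runs over the members of a circuit, are linearly independent. Near $\hat x$ the states form an analytic surface, parametrized by the phases of the reference and the seed.*

*Proof.* The vector $2v_j$ is the gradient of $|e_j|^2$ at $\hat x$. Eliminating the support equations leaves one coordinate for each rotor and two for each other joint. At each crossing, subtract the equations (5.2) of opposite links.

The link equations then form a block triangular system. They first determine the wires and gates in their given order, and then the crossings. The diagonal blocks are nonsingular by (5.1)–(5.3), and only the two initial phases remain free. The implicit function theorem applies. □

Put $\kappa=2\mu/(\lambda(1-\lambda))>0$. The *value* of a wire is $2\kappa$ times the difference between its phase and the reference phase.

**LEMMA 4.** *There are three fixed arrangements of gates, called modules, that take the reference and two wires with small values $X,Y$, and produce wires with the respective values*
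$$
X+Y+O(|XY|),\qquad (X-Y)\big(1+O(|X|+|Y|)\big),\qquad XY\big(1+O(|X|+|Y|)\big).
$$
*Each output is an analytic function of $X$ and $Y$.*

*Proof.* We first work with phases, shifted so that the reference phase is $0$. Three gates of one color compute $X'$, $Y'$ and $S_\pm$ from
$$
g_\pm(X',0)=X,\qquad g_\pm(0,Y')=Y,\qquad S_\pm(X,Y)=g_\pm(X',Y').
$$
This is the usual coordinate addition of web geometry. We have $S_\pm(X,0)=X$ and $S_\pm(0,Y)=Y$ exactly. By (5.4), the mixed derivative at the origin is $\mp\kappa$. By analyticity,
$$
S_\pm(X,Y)=X+Y\mp\kappa XY\big(1+O(|X|+|Y|)\big).
$$
The same three relations, solved in a different order, give the solution $D=D(X,Y)$ of $S_+(D,Y)=X$. It vanishes for $X=Y$, so
$$D(X,Y)=(X-Y)\big(1+O(|X|+|Y|)\big).$$
Consequently,
$$
D(S_-,S_+)=2\kappa XY\big(1+O(|X|+|Y|)\big).
$$
Passing from phases to values removes the factor $2\kappa$. □

## 6. Nearly optimal designs and the complexity of the optimum

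A *straight-line program* is a sequence $a_0=1,a_1,\dots,a_s$ in which each term after the first is the sum, difference or product of two earlier terms. PosSLP asks whether $a_s>0$. Replacing the output by $2a_s-1$, we may assume that $a_s\ne0$. We associate a two-load problem with such a program and an integer $L\ge s+1$.

**The circuit.** Let $\delta$ be the value of the seed. First square it $L$ times with the product module. For small $\delta\neq0$, the result $u$ satisfies

$$
0<u\le(2|\delta|)^{2^L}. \tag{6.1}
$$

Next, for $k=0,\dots,s$, produce wires with values
$$a_l\,u^{2^k}+O(u^{2^k+1}),\qquad l\le k .$$
To pass from $k$ to $k+1$, multiply each existing value by the one with $l=0$. If $a_{k+1}$ is a sum or difference, form it before this multiplication. If it is a product, multiply the two corresponding values. With $m=2^s$, this uses $O(s^2)$ modules and ends in an output wire with value
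$$T=a_su^m+O(u^{m+1}).$$

Finally, add one more link, the *test link* $*$, from a red rotor of the output wire to a blue rotor of the reference wire. We do not count it as a member of the circuit. By (5.1), at a state it is slack if $T>0$ and violated if $T<0$, and $|e_*|^2=1+O(|T|)$.

Let $P$ be the resulting skeleton and $n=|P|$. It has at most $2n$ members. Below, $\Lambda$ denotes a bound $2^{Cn}$, where the absolute constant $C$ may increase from line to line.

The modules are fixed analytic maps that vanish at the origin, and there are at most $n$ of them. So $T$ is a holomorphic function of $u$, bounded by $1$ on $|u|\le1/\Lambda$. Cauchy's estimate gives
$$|T-a_su^m|\le2(\Lambda|u|)^{m+1}\qquad\text{for }|u|\le1/(2\Lambda).$$
Since $2^L\ge m+1$ and $|a_s|\ge1$, it follows from (6.1), with a larger $\Lambda$, that

$$
0<|\delta|\le1/\Lambda\quad\Longrightarrow\quad \operatorname{sign}T=\operatorname{sign}a_s . \tag{6.2}
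$$

**The loads.** On the surface of states we have $|e_*|^2=1+O(\delta^2)$. So $v_*=A_*\hat x$ is orthogonal to its tangent plane at $\hat x$. By Lemma 3 there are unique numbers $\omega_j$, indexed by the circuit members, such that

$$
v_*=\sum_j\omega_jv_j. \tag{6.3}
$$

Multiplying by $\hat x$ shows that $\sum\omega_j=1$.

Each $v_j$ has at most eight nonzero entries, taken from a fixed finite set of rationals. By Cramer's rule and Hadamard's inequality, the matrix with columns $v_j$ has a rational left inverse whose entries and common denominator are at most $\Lambda$. In particular, $|\omega_j|\le\Lambda$.

Choose one red rotor on the seed wire and one on the reference wire. Define
$$
H=\{j:\omega_j>0\},\qquad \eta=4^{-n},\qquad y^0_j=\max(\omega_j,0)+\eta,
$$
$$
f_0=\sum_jy_j^0v_j,\qquad f_1\cdot x=\frac{\operatorname{Im}\big(\bar\beta_+(b_{\rm seed}-b_{\rm ref})\big)}{1625},\qquad f=f_0+\vartheta f_1 .
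$$
Here $\vartheta=2^{-C'n}$. The absolute integer $C'$ is chosen last, and none of the bounds $\Lambda$ depends on it. At a state,
$$f_1\cdot x=\sin\phi_{\rm seed}-\sin\phi_{\rm ref}.$$
A positive multiple of $f$ has integer entries with $O(n)$ digits. Scaling $f$ does not change the optimal designs.

Let $(D_1)$ be the member problem for these loads, and let $(D_0)$ be the same problem without the test link. Equation (6.3) describes two ways of carrying almost the same load. The next lemma shows that the sign of $a_s$ decides between them.

**LEMMA 5.** *All maximizers of $(D_0)$ and $(D_1)$ lie within $\Lambda\vartheta$ of $\hat x$. Moreover:*

(a) *Every maximizer of $(D_0)$ is a state. Every optimal design for $(D_0)$ has volume at most $2^{-n}$ outside $H$.*

(b) *If $a_s>0$, every optimal design for $(D_1)$ has volume at most $2^{-n}$ outside $H$.*

(c) *If $a_s<0$, every optimal design for $(D_1)$ has volume at most $2^{-n}$ on $H$.*

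*Proof.* Let $x$ be a maximizer of either problem, with value $V$ and multiplier $y$. For $(D_0)$ put $y_*=0$.

Take the state with reference phase $0$ and seed phase $\phi\downarrow0$. Scaled by a factor $1-O(\phi^2)$, it is feasible for both problems. Its objective value is $f\cdot\hat x+\vartheta\phi+O(\phi^2)$. Hence
$$V>f\cdot\hat x=\sum_j y_j^0\ge1 .$$

For each circuit member, feasibility of $x$ gives
$$1-v_j\cdot x\ge\tfrac12|e_j(x-\hat x)|^2 .$$
Every joint has two nonparallel support members. So, with an absolute $c>0$,
$$
0<f\cdot(x-\hat x)\le-c\eta\,|x-\hat x|^2+\vartheta\,f_1\cdot(x-\hat x).
$$
Since $f_1\cdot\hat x=0$, we conclude that

$$
|x-\hat x|\le\Lambda\vartheta,\qquad f_1\cdot x>0 . \tag{6.4}
$$

In particular, if $x$ is a state, then $\delta\neq0$. By (6.2), $T$ then has the sign of $a_s$.

Next, $y$ has sum $V\le\Lambda$. The multiplier equation and (6.4) give
$$y_*v_*+\sum_jy_jv_j=f_0+O(\Lambda\vartheta).$$
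Substitute (6.3) and apply the left inverse. For $C'$ large, every circuit member satisfies

$$
\big|\,y_j-y_j^0+y_*\omega_j\,\big|\le\eta/2 . \tag{6.5}
$$

If $y_*=0$, then all $y_j$ are positive, so $x$ is a state. Also $y_j\le2\eta$ outside $H$. The design $y/V$ then has volume at most $4n\eta\le2^{-n}$ outside $H$. This proves (a).

If $a_s>0$, the test link is slack at a maximizer of $(D_0)$. That point is then a maximizer of $(D_1)$, and all its multipliers have $y_*=0$. Lemma 1 gives (b).

If $a_s<0$, a maximizer of $(D_1)$ cannot be a state, because it would violate the test link. So some circuit member $k$ is slack, and $y_k=0$. By (6.5),
$$y_*\omega_k\ge\max(\omega_k,0)+\eta/2 ,$$
which forces $\omega_k>0$ and $y_*\ge1$. Now (6.5) gives $y_j\le2\eta$ for all $j\in H$. This proves (c). □

On a complete ground structure, the *volume on $H$* is the total volume of the bars contained in the segments of $H$. We can now prove the main result.

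**THEOREM 3.** *For every $L\ge3$ there is a two-load problem on $n=\Theta(L)$ points in a square of side $O(\sqrt L)$, with integer loads of $O(n)$ digits, together with a set $H$ of segments and a design $t^\flat$, such that the following holds on every complete ground structure.*

(a) *$\mathcal C(t^\flat)\le(1+2^{-2^L})\,\mathcal C^*$.*

(b) *The design $t^\flat$ has volume at least $1-2^{-n}$ on $H$. Every optimal design has volume at most $2^{-n}$ on $H$.*

(c) *For some equilibrium displacement of $t^\flat$, all bars used by $t^\flat$ have the same energy, and no potential bar exceeds this energy by a factor greater than $1+2^{-2^L}$.*

*Proof.* Use the program $1,0,-1$, and fold the chain of squarings into a square. Let $x^\flat$ be a maximizer of $(D_0)$, let $V_0$ be its value, and let $t^\flat$ be an optimal design for $(D_0)$. Part (b) follows from Lemma 5 and Theorem 2(b).

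The point $x^\flat$ is a state with $|\delta|\le\Lambda\vartheta$ and $-2u\le T<0$. By (6.1), the number $\gamma_*=|e_*(x^\flat)|$ satisfies
$$1<\gamma_*^2\le1+O(u)\le1+2^{-2^L}.$$
Theorem 2(a) extends $x^\flat/\gamma_*$ to a feasible point of $(D)$ on the complete ground structure. Hence
$$\mathcal C^*\ge V_0^2/\gamma_*^2=\mathcal C(t^\flat)/\gamma_*^2,$$
which is (a). The same extension, multiplied by $\gamma_*V_0$, is the displacement required in (c). □

By (c), the design $t^\flat$ passes any check of the optimality conditions [4, (2.1)] whose relative tolerance is at least $2^{-2^L}$. The theorem applies in particular to the full integer grid in the square, which has $O(L)$ nodes. Bars that pass through a third node may be deleted, as they are in [4], since each can be replaced by its pieces.

On a given integer ground structure, the gap cannot be smaller than doubly exponential. Suppose that there are $n$ nodes and that the data have $\tau$ digits. Consider the least relative excess compliance among designs at $\ell_1$-distance at least $1$ from all optimal designs. It is positive, by compactness and lower semicontinuity. It is defined by a formula with a bounded number of quantifier blocks, bounded degrees, and polynomially many variables. Quantifier elimination [3, Chap. 14] shows that, if finite, it is a root of a nonzero integer polynomial whose coefficients have $\tau2^{n^{O(1)}}$ digits. It is therefore at least $2^{-\tau2^{n^{O(1)}}}$.

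**THEOREM 4.** *From a straight-line program one can compute, in polynomial time, a two-load problem on $n$ points with polynomially bounded coordinates, and a set $H$ of segments, with the following property. On every complete ground structure, all optimal designs have volume at least $1-2^{-n}$ on $H$ if the output of the program is positive, and at most $2^{-n}$ otherwise.*

*Consequently, it is PosSLP-hard to compute a design within $\ell_1$-distance $0.9$ of an optimal design. This holds even on a fully connected square grid with prescribed fixed nodes.*

*Proof.* Take $L=s+1$. The drawing has polynomial size, and $\omega$ is found by solving a rational linear system. Lemma 5 and Theorem 2(b) give the first assertion.

Two designs at $\ell_1$-distance at most $0.9$ have volumes on $H$ that differ by at most $0.45$. So comparing the volume on $H$ with $\frac12$ decides the sign. A square integer grid containing $P$ has polynomial size. □

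## 7. Slow convergence of the descent method

We recall Algorithm B of [4]. Put $q_j(x)=\frac12x\cdot A_jx-f\cdot x$, and fix $\epsilon>0$. The algorithm starts from the equilibrium displacement $x^0$ of a design $t^0>0$. At a point $x$, its direction $d$ minimizes

$$
\max\{q_j(x)+\nabla q_j(x)\cdot d:\ q_j(x)>F(x)-\epsilon\}+\tfrac12|d|^2 . \tag{7.1}
$$

It then sets $x^{\ell+1}=x^\ell+\alpha_\ell d^\ell$.

We allow any stepsizes that do not increase $F$ and that lie in a fixed interval $[0,\bar\alpha]$. This includes the halving rule of [4, §4], started from $1$. It does not include exact linesearch or the analytic rule [4, (6.3)], for which we know no such bound. Let $X^*$ be the set of minimizers of $F$, and let $F^*$ be the minimum.

**THEOREM 5.** *For every odd $L\ge3$ there is a two-load problem on $3(L+1)$ points, with rational loads, such that the following holds on every complete ground structure. The constants $C,c>0$ may depend on the ground structure, $\epsilon$ and $\bar\alpha$.*

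(a) *There are points $x\notin X^*$ arbitrarily close to $X^*$ with*
$$F(x)-F^*\le C\operatorname{dist}(x,X^*)^{2^{L+1}}.$$

(b) *For every $\ell\ge1$ there is an initial design $t^0>0$ such that, for all stepsizes as above,*
$$\operatorname{dist}(x^\ell,X^*)\ge c\,\ell^{-1/(2^L-2)}.$$

For one load, $F$ is convex and quadratic on each of finitely many polyhedra. Near $X^*$ it therefore grows at least quadratically with the distance [10].

*Proof.* For $k=0,\dots,L$, define a free point $p_k$, its value, and two fixed points by the following table. The last two columns are used below.

| $k$ | $p_k$ | value | first fixed point | second fixed point | $w_k$ | $N_k(z)$ |
|---|---|---|---|---|---|---|
| even | $5k$ | $5$ | $p_k+3-4i$ | $p_k-5i$ | $i$ | $-4\operatorname{Re}z-3\operatorname{Im}z$ |
| odd | $5k+5i$ | $5i$ | $p_k+3+4i$ | $p_k+5i$ | $1$ | $-4\operatorname{Re}z+3\operatorname{Im}z$ |

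This is a skeleton. Its members are the segments $[p_{k-1},p_k]$, of length $\sqrt{50}$, and the segments of length $5$ from each $p_k$ to its two fixed points.

Let $f$ be the average of the vectors $A_j\hat x$ over $L+2$ members: the first support member of every $p_k$, and the second support member of $p_0$. Then $\hat x$ solves the member problem, with value $1$. By Theorem 2, $V=1$ on every complete ground structure. Hence $F^*=-\frac12$, and $X^*$ is the set of maximizers of $(D)$.

The displacements of $P$ that preserve the strain pairs of the first support members are
$$x_{p_k}(z)=\beta_{p_k}z+\xi_kN_k(z),\qquad \xi_k\in\mathbb C .$$
For these, the remaining member constraints are

$$
\big|w_k-\tfrac35\xi_k\big|\le1\quad(k\ge0),\qquad
\big|w_k+\tfrac1{10}(\xi_k-7\xi_{k-1})\big|\le1\quad(k\ge1). \tag{7.2}
$$

A maximizer preserves the strain pairs of all $L+2$ chosen members, so it has this form with $\xi_0=0$. If $\xi_{k-1}=0$, the two discs in (7.2) meet only at $\xi_k=0$. Thus every point of $X^*$ agrees with $\hat x$ on $P$.

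For small $\rho>0$, put
$$\rho_k=\rho^{2^{L-k}},\qquad \xi_k=\rho_kw_{k+1}+\rho_k^2w_k ,$$
where $w_{L+1}=i$. Then
$$\xi_k-7\xi_{k-1}=-6\rho_k^2w_k+(\rho_k-7\rho_k^4)w_{k+1}.$$
Since $w_k\perp w_{k+1}$, the square of each left side in (7.2) is at most
$$\big(1-\tfrac35\rho_k^2\big)^2+\tfrac9{25}\rho_k^2\le1 .$$
Let $x(\rho)$ be the extension given by Theorem 2(a), and put $\nu=2^{L+1}$. Among the chosen members, only the second support member of $p_0$ changes its strain. Therefore

$$
F(x(\rho))-F^*=\frac{3\rho^{\nu}}{5(L+2)},\qquad \operatorname{dist}(x(\rho),X^*)\ge c\rho . \tag{7.3}
$$

Since $F$ is coercive, the distance tends to $0$ with $\rho$. This proves (a).

For (b) we need a similar point that is the equilibrium displacement of a positive design. Let $W_0(x)$ be half the energy of the bar from $p_L$ to the first fixed point of $p_{L-2}$. The vector along this bar is $7-4i$, and
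$$x(\rho)_{p_L}(7-4i)=20+35i-40(i\rho+\rho^2).$$
So $W_0(x(\rho))\le W^*-c\rho$, where $W^*$ is the constant value of $W_0$ on $X^*$. Put
$$
W(x)=W_0(x)+\frac{\rho^2}2\sum_jx\cdot A_jx ,
$$
and let $z$ minimize $F+\rho^{\nu-2}W$. Comparison with $x(\rho)$, using (7.3), gives for small $\rho$
$$
F(z)-F^*\le C\rho^{\nu-2},\qquad W_0(z)\le W^*-c\rho .
$$
The second inequality implies $\operatorname{dist}(z,X^*)\ge c\rho$.

The optimality condition at $z$ has the form $\sum y_jA_jz=f$, with every $y_j>0$ and $\Sigma:=\sum y_j=1+O(\rho^{\nu-2})$. Take $t^0=y/\Sigma$. Then $x^0=\Sigma z$, and so

$$
F(x^0)-F^*\le C\rho^{\nu-2},\qquad \operatorname{dist}(x^0,X^*)\ge c\rho . \tag{7.4}
$$

It remains to bound the steps. On the level set $\{F\le F^*+1\}$ the directions $d$ are bounded. Comparison with $d=0$ shows that the maximum in (7.1) is at most $F(x)-\frac12|d|^2$. For $0<\alpha\le1$, the bars that occur in (7.1) thus satisfy
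$$q_j(x+\alpha d)\le F(x)-\tfrac12\alpha|d|^2+C\alpha^2|d|^2 .$$
The other bars satisfy $q_j(x+\alpha d)\le F(x)-\epsilon+C\alpha$. A small fixed $\alpha$ gives $F^*\le F(x)-\frac14\alpha|d|^2$, and so
$$|d|^2\le C\big(F(x)-F^*\big).$$

Since $F$ does not increase, (7.4) yields
$$|x^\ell-x^0|\le C\,\ell\,\rho^{\,2^L-1}.$$
Choose $\rho=c'\ell^{-1/(2^L-2)}$ with $c'$ small. The right side is then at most half of the lower bound for the distance in (7.4). This proves (b). □

Two questions remain open. Our examples use fixed points inside the design domain, and we do not know whether Theorems 3 and 4 hold when only one side of the grid is supported. We also do not know whether Theorem 5(b) holds for exact linesearch.
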